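# Finite element stability of second order conditions for state-constrained semilinear elliptic control problems with curved contact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear finite elements for semilinear elliptic control problems with a pointwise state constraint in two and three dimensions. Second order sufficient conditions are known to pass to the discrete problems if the Hessian of the Lagrangian is coercive on the whole control space. At a solution with quadratic growth, however, the Hessian can be negative in critical directions, the deficit being covered by a curvature term of the constraint. The discrete constraints are polyhedral and have no such term. We prove that on uniformly refined meshes the discrete active set supplies the full term by homogenization, on every regular contact surface whose Gauss curvature is nonzero almost everywhere. If the contact set consists of such a surface and a Lipschitz region, and strict complementarity and an edge condition hold, quadratic growth alone then gives mesh-independent discrete second order conditions and local uniqueness. An example with a straight contact segment shows that without the curvature hypothesis, local uniqueness can fail on all fine meshes of such a family.

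**Keywords:** optimal control, finite elements, state constraints, second order conditions, local uniqueness, homogenization

**AMS subject classification:** 49K20, 49M25, 65N30, 35B27

## 1 Introduction

This paper asks whether second order optimality conditions survive the discretization of a nonconvex control problem with pointwise state constraints. We work with the model problem

$$\text{Minimize } J(y,u):=\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|^2_{L^2(\Omega)}\tag{1.1a}$$

subject to

$$-\Delta y+d(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\tag{1.1b}$$

$$y\ge y_c\ \text{ in }\bar\Omega,\tag{1.1c}$$

called $(\mathbb P)$ below. The data are specified in Assumption 1.

Error estimates for linear state equations were proved by Deckelnick and Hinze [14], Meyer [22], and Casas, Mateos, and Vexler [11]. Neitzel, Pfefferer, and Rösch [23] treated the semilinear case. With local uniqueness and the SQP method in mind, they also showed that coercivity of the Hessian $\mathcal L''$ of the Lagrangian on all of $L^2(\Omega)$ is inherited by the discrete problems. Related transfer results for regularized problems appear in [18, 20]. Ahmad Ali, Deckelnick, and Hinze [2] obtain uniqueness when the adjoint state is small. For control constraints, SQP convergence is known under no-gap conditions and strict complementarity [10].

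Coercivity on the whole space is much stronger than quadratic growth. Positivity on a critical cone suffices [9], and even that is not necessary. Infinitely many constraints produce the envelope-like effect of Kawasaki [19], which adds a curvature term to $\mathcal L''$, see [8, 12]. If the state touches the bound along a hypersurface $\Sigma$, this term is

$$\mathcal C(z)=\int_\Sigma\frac{|\nabla z|^2}{\Delta(\bar y-y_c)}\,d\bar\mu,\tag{1.2}$$

where $z$ is the linearized state and $\bar\mu$ the multiplier. Finitely many linear inequalities have no curvature term. One might therefore expect that a solution which owes its optimality to (1.2) loses its second order condition when discretized.

We show that this depends on the shape of $\Sigma$. Let the meshes arise by uniform refinement of any coarse triangulation. Let $\Sigma$ be a regular contact surface (Definition 1) with almost everywhere nonzero Gauss curvature.

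- On directions that vanish at the strongly active nodes, the discrete Hessians are asymptotically bounded below by $\mathcal L''+\mathcal C$ (Theorem 2).
- If $\mathcal L''+\mathcal C$ is positive on the directions that vanish on $\operatorname{supp}\bar\mu$, there is exactly one discrete KKT point in a fixed neighborhood. It satisfies the strong second order condition and quadratic growth with mesh-independent constants (Theorem 3). Nothing is assumed about the rest of the contact set. If $\mathcal L''$ alone is positive on these directions, any quasi-uniform meshes will do.
- If the whole contact set has the structure of Assumption 3, quadratic growth for $(\mathbb P)$ is equivalent to these discrete properties (Theorem 4).

Theorem 5 shows that the equivalence is false for flat $\Sigma$.

The mechanism is as follows. The active nodes form a sparse set, with spacing $\ell\sim h^{2n/(2n+1)}$ along $\Sigma$ and scatter $\ell^{3/2}$ across it. A function with nonzero normal derivative has to oscillate in order to vanish on this set. The cost is a "strange term" in the sense of Cioranescu and Murat [13], and we prove that it is at least (1.2).

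Strange terms for prescribed periodic obstacles on a surface were studied in [17, 21]. Here the set is not prescribed but selected by the discrete problem. Our proof borrows the compactness method of Avellaneda and Lin [5] and the hull functions of Aubry and Le Daeron [4]. The constant comes from a translation argument akin to the statistical tilt symmetry of [25].

## 2 Analysis of Problem $(\mathbb P)$

### 2.1 General setting

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\langle\mu,z\rangle=\int z\,d\mu$. Further, $\mathcal H$ is the $(n-1)$-dimensional surface measure, $\mathcal P_2$ the space of polynomials of degree at most two, and $x=(x',x_n)$. The symbol $O(h^{s-})$ means $O(h^{s'})$ for every $s'<s$. We suppress the argument $x$ in $d$. The following holds throughout.

**Assumption 1.** *The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a convex polygon or polyhedron with boundary $\Gamma$. Moreover, $\nu>0$, $y_d\in L^\infty(\Omega)$, and $y_c\in C^{2,1}(\bar\Omega)$ with $y_c<0$ on $\Gamma$. The functions $d,d_y,d_{yy}$ are locally Lipschitz on $\bar\Omega\times\mathbb R$, and $d_y\ge0$.*

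Let $Y=H^2(\Omega)\cap H^1_0(\Omega)$. By convexity, $\|D^2z\|\le\|\Delta z\|$ on $Y$, see [16]. The map $U(y)=-\Delta y+d(y)$ is a locally bi-Lipschitz bijection from $Y$ to $L^2(\Omega)$. Thus $(\mathbb P)$ amounts to minimizing $F(y)=J(y,U(y))$ subject to $y\ge y_c$.

### 2.2 Optimality conditions

We fix a KKT point $\bar y$ and put $\bar u=U(\bar y)$ and $\bar w=\bar y-y_c\ge0$. There is a measure $\bar\mu\ge0$ on the contact set $\{\bar w=0\}$ with $F'(\bar y)=\bar\mu$, that is,

$$-\nu\Delta\bar u+\nu d_y(\bar y)\bar u+\bar y-y_d=\bar\mu\tag{2.1}$$

in the very weak sense. The adjoint state is $-\nu\bar u$. For $v=U'(\bar y)z$ we have

$$\mathcal L''(\bar u,\bar\mu)v^2=F''(\bar y)z^2=\|z\|^2+\nu\|v\|^2+\nu(\bar u,d_{yy}(\bar y)z^2).\tag{2.2}$$

The next lemma is known in essence [11, 15].

**Lemma 1.** *We have $\bar u\in H^1_0(\Omega)\cap L^\infty(\Omega)$, and $\int f^2d\bar\mu\le C\|\nabla f\|^2$ for $f\in C_c^\infty(\Omega)$.*

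*Proof.* Let $G$ be the Green potential of $\bar\mu$. By (2.1), $\nu\bar u-G\in Y$, so $\nu\Delta\bar w\le C-G$. If $G>C$ at a contact point, lower semicontinuity makes $\bar w$ strictly superharmonic near one of its minima, which is impossible. Hence $G\le C$ on $\operatorname{supp}\bar\mu$, and everywhere by the Maria–Frostman principle [3]. So $\bar\mu$ has finite energy and $G\in H_0^1(\Omega)$. If $\bar\mu\neq0$, testing $-\Delta G=\bar\mu$ with $f^2/G$ gives $\int f^2G^{-1}d\bar\mu\le\|\nabla f\|^2$. □

**Definition 1.** *An embedded $C^2$ hypersurface $\Sigma\subset\{\bar w=0\}$ is a regular contact surface if near each of its points $\bar y$ is of class $C^{2,1}$, $\bar\mu=m\,\mathcal H|_\Sigma$ with a continuous density $m>0$, and $\kappa:=\Delta\bar w>0$ on $\Sigma$. It is curved if its Gauss curvature (its curvature, if $n=2$) is nonzero $\mathcal H$-almost everywhere.*

We fix a regular contact surface $\Sigma$. It may be empty, and it need not be closed or exhaust the contact set. Locally, $N$ denotes a unit normal and $\tau$ the signed distance. On $\Sigma$ we have $\nabla\bar w=0$ and $D^2\bar w=\kappa N\otimes N$. With $\mathcal C$ from (1.2), put

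$$Q(z)=F''(\bar y)z^2+\mathcal C(z),\qquad T=\{z\in Y:\ z=0\text{ on }\operatorname{supp}\bar\mu\}.$$

The remaining assumptions are used only where stated.

**Assumption 2.** *$Q(z)>0$ for all $z\in T\setminus\{0\}$.*

We will see in Remark 1 that this implies the quadratic growth condition: for some $\beta,\rho>0$,

$$J(y,u)\ge J(\bar y,\bar u)+\beta\|u-\bar u\|^2\quad\text{for all feasible }(y,u)\text{ with }\|u-\bar u\|\le\rho.\tag{2.3}$$

The converse holds for contact sets made up of a region and a hypersurface, the two types considered in [6].

**Assumption 3.** *The contact set equals $\operatorname{supp}\bar\mu$. It is the disjoint union of the closure of an open Lipschitz set $D$ and a compact $C^2$ hypersurface $S$ with relative interior $\Sigma$. Either part may be empty. If $S$ has a boundary, then $\bar w\ge c\operatorname{dist}(\cdot,S')^2$ near $\partial S$, where $c>0$ and $S'$ is a $C^2$ hypersurface containing $S$ in its interior.*

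**Lemma 2.** *Under Assumption 3, condition (2.3) implies Assumption 2.*

*Proof.* Put $S'=S$ if $\partial S=\emptyset$. Since $\kappa$ is bounded away from zero, Lemma 1 shows that $Q$ is continuous on $Y$. It also gives $\bar\mu(\partial S)=0$, because $\partial S$ has zero capacity.

Let $T_0$ consist of those $z\in T$ that vanish near $\bar D$ and, in a neighborhood of $S$, are $C^1$ and vanish on $S'$. This space is dense in $T$. To see this, use a partition of unity and flatten $S'$. Translate the pieces at $\partial D$ and $\partial S$ slightly outward, the latter along $S'$. Then mollify the pieces at $S$ in the tangential variables.

For $z\in T_0$ choose $0\le\zeta\in C_c^\infty(\Omega\setminus\bar D)$ with $\zeta>|\nabla z|^2/(2\kappa)$ on $\Sigma$. Near $\partial S$, where $|z|\le C\operatorname{dist}(\cdot,S')$, we also require $\zeta\ge C^2/(4c)$. This can be done with $\langle\bar\mu,\zeta\rangle$ arbitrarily close to $\frac12\mathcal C(z)$.

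Taylor expansion in $\tau$ gives $\bar w+tz+t^2\zeta\ge0$ in a fixed neighborhood of the contact set. Hence $\bar y+tz+t^2\zeta$ is feasible for small $t$. Inserting it in (2.3) yields $Q(z)\ge2\beta\|U'(\bar y)z\|^2$, and this extends to $T$. □

## 3 The Discretized Problem $(\mathbb P_h)$

### 3.1 Meshes and the discrete reduced problem

Let $\{\mathcal T_h\}$ be a shape regular and quasi-uniform family of triangulations. We call it *uniformly refined* if $\bar\Omega$ is a union of finitely many fixed coarse simplices with the following property. In each of them, $\mathcal T_h$ is part of a triangulation of $\mathbb R^n$ that is invariant under a lattice $h\mathbb L$ and has a translate of $h\mathbb L$ as its set of nodes. Here $\mathbb L$ depends on the simplex but not on $h$.

Repeated red refinement of any triangulation in 2D, and Freudenthal refinement in 3D [7], produce such families.

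**Assumption 4.** *Either $\Sigma=\emptyset$, or $\Sigma$ is curved and the meshes are uniformly refined.*

Under this assumption, let $\Sigma^\circ$ be the set of points of $\Sigma$ that have nonzero Gauss curvature and are interior to a coarse simplex. It is relatively open. It has full measure, since a curved surface meets each hyperplane in a null set.

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal basis $\varphi_x$. We use the nodal interpolant $I_h$, the $L^2$-projection $\Pi_h$, and the Ritz projection $R_h$. The discrete Laplacian is given by $(-\Delta_hz,\varphi)=(\nabla z,\nabla\varphi)$ on $V_h$. The discrete state equation reads $u_h=U_h(y_h):=-\Delta_hy_h+\Pi_hd(y_h)$, and the discrete problem is

$$\text{Minimize }F_h(y_h):=J(y_h,U_h(y_h))\ \text{ over }\ K_h:=\{y_h\in V_h:\ y_h\ge I_hy_c\}.\tag{$\mathbb P_h$}$$

Any control space between $V_h$ and $L^2(\Omega)$ gives the same KKT points. We write $w_h=y_h-I_hy_c$. A point $y_h\in K_h$ is a KKT point if $F_h'(y_h)=\mu_h$ for a measure $\mu_h\ge0$ carried by the active nodes, where $w_h=0$. As in (2.2), $F_h''(y_h)z^2=\mathcal L_h''(u_h,\mu_h)v^2$ for $v=U_h'(y_h)z$.

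### 3.2 Auxiliary results

For $z\in V_h$ let $\|z\|_h=\|\Delta_hz\|$, and define the lift $\tilde z\in Y$ by $\Delta\tilde z=\Delta_hz$. Since $z=R_h\tilde z$, the standard estimates give

$$\|\tilde z-z\|+h\|\nabla(\tilde z-z)\|+h^{n/2}\|\tilde z-z\|_\infty\le Ch^2\|z\|_h.\tag{3.1}$$

We write $z_h\rightharpoonup z$ if $\tilde z_h\rightharpoonup z$ in $Y$. This implies uniform convergence. With the norm $\|\cdot\|_h$ on states, the maps $U_h$, $U_h^{-1}$, $F_h'$, $F_h''$ are bounded and Lipschitz on bounded sets, uniformly in $h$, cf. [23]. We set $\hat y_h=R_h\bar y$.

**Lemma 3.** *In the maximum norm, $\hat y_h-\bar y=O(h^{2-})$ on compact subsets of $\Omega$, and $R_h\bar u-\bar u=O(h^{1-})$ near each point of $\Sigma$. Moreover,*

$$\|U_h(\hat y_h)-\bar u\|=o(h),\qquad F_h'(\hat y_h)z=\langle\bar\mu,z\rangle+o(h)\|z\|_h\quad(z\in V_h).\tag{3.2}$$

*If $\|y_h-\hat y_h\|_h\to0$ and $z_h\rightharpoonup z$, then*

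$$F_h''(y_h)z_h^2=F''(\bar y)z^2+\nu\|\Delta(\tilde z_h-z)\|^2+o(1).\tag{3.3}$$

*If these $y_h$ are KKT points, the $\mu_h$ are eventually supported in a fixed compact subset of $\Omega$ and converge weakly to $\bar\mu$.*

*Proof.* For $\Omega'\Subset\Omega''\Subset\Omega$, the interior estimate of [24] reads

$$\|v-R_hv\|_{L^\infty(\Omega')}\le C|\ln h|\,\|v-I_hv\|_{L^\infty(\Omega'')}+C\|v-R_hv\|.$$

It gives the first two bounds, because $\bar y\in W^{2,p}_{\rm loc}$ for all $p<\infty$ and $\bar u=U(\bar y)$ is Lipschitz near points of $\Sigma$.

By duality, $\|\bar u-R_h\bar u\|\le Ch\|\nabla(\bar u-R_h\bar u)\|=o(h)$. Also $\|U_h(\hat y_h)-\Pi_h\bar u\|\le Ch^2$. Now (3.2) follows from (2.1) and $(\nabla\bar u,\nabla z)=(R_h\bar u,-\Delta_hz)$.

In $F_h''(y_h)z_h^2$, every quantity except $\Delta_hz_h$ converges strongly, which gives (3.3). The last claim follows from $y_c<0$ on $\Gamma$ and $F_h'(y_h)R_h\varphi\to F'(\bar y)\varphi$ for $\varphi\in Y$. □

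**Lemma 4.** *Let $B\Subset\Omega$ be a ball, $\chi\in C_c^\infty(B)$, $f,\varphi\in V_h$, and $h$ small.*

*(a) $|(\nabla I_h(\chi f),\nabla\varphi)-(\nabla f,\nabla I_h(\chi\varphi))|\le C_\chi\|f\|_{H^1(B)}\|\varphi\|_{L^2(B)}$.*

*(b) If $\|f\|_{L^2(B)}\le1$ and $|(\nabla f,\nabla\psi)|\le\|\psi\|$ for all $\psi\in V_h$ supported in $B$, then $\|I_h(\chi f)\|_h\le C_\chi$.*

*(c) Let the meshes be uniformly refined, let $B$ lie in a coarse simplex, and let $\varphi$ be supported in $B$. Then $(\nabla(v-I_hv),\nabla\varphi)$ vanishes for $v\in\mathcal P_2$. For $v\in C^{2,1}(B)$ it is bounded by $Ch\|v\|_{C^{2,1}}\|\varphi\|_{L^1}$.*

*Proof.* Let $a_{xy}=(\nabla\varphi_x,\nabla\varphi_y)=O(h^{n-2})$. For $\varphi=\varphi_x$ the difference in (a) equals

$$\sum_ya_{xy}(\chi(y)-\chi(x))(f(y)-f(x))+f(x)\sum_ya_{xy}\chi(y).$$

The last sum vanishes for affine $\chi$, so it is $O(h^n)$. Summation over $x$ proves (a).

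For (b), the identity

$$\|\nabla I_h(\chi f)\|^2=(\nabla f,\nabla I_h(\chi^2f))-\tfrac12\sum_{x,y}a_{xy}(\chi(x)-\chi(y))^2f(x)f(y)$$

bounds $f$ in $H^1$ on smaller balls. Then (a) applies.

For $v\in\mathcal P_2$ the function $v-I_hv$ is periodic. Hence $(\nabla(v-I_hv),\nabla\varphi_x)$ equals the integral of $\nabla(v-I_hv)\cdot\nabla\sum_y\varphi_y=0$ over one period cell. Taylor expansion on each patch completes (c). □

We will also use (3.1) and Lemma 4 after dilating $\Omega$ and the mesh. The constants are not affected.

## 4 Convergence Analysis

We first locate all discrete KKT points near $\bar y$. At distances much larger than $h$, the curvature term appears in the complementarity gaps.

**Lemma 5.** *Let $0<\gamma<1$ and $y_h\in K_h$. Suppose that $h^\gamma\le t:=\|y_h-\hat y_h\|_h\to0$ and $z_h:=(y_h-\hat y_h)/t\rightharpoonup z$. Then*

$$\liminf t^{-2}\langle\bar\mu,w_h\rangle\ge\tfrac12\mathcal C(z).$$

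*If Assumption 4 holds and the $y_h$ are KKT points, then also $\liminf t^{-2}\langle\mu_h,\bar w\rangle\ge\frac12\mathcal C(z)$.*

*Proof.* On compact subsets of $\Omega$, Lemma 3 gives

$$0\le w_h=\bar w+tz_h+o(t^2).\tag{4.1}$$

If $a_h/t\to a\in\mathbb R^n$, then (3.1) and $h=o(t)$ imply

$$t^{-1}(z_h(\cdot+a_h)-z_h)\rightharpoonup a\cdot\nabla z\quad\text{in }H^1_{\rm loc}.\tag{4.2}$$

In particular, the traces on $\Sigma$ converge locally in $L^2$.

Let $0\le\chi\le1$ be smooth and supported in a small ball about a point of $\Sigma$ (of $\Sigma^\circ$ for the second claim). It suffices to show, for every $a\in\mathbb R^n$, that the lower limits of $t^{-2}\langle\bar\mu,\chi w_h\rangle$ and $t^{-2}\langle\mu_h,\chi\bar w\rangle$ are at least

$$\int\chi\left(-a\cdot\nabla z-\tfrac\kappa2|a|^2\right)d\bar\mu.\tag{4.3}$$

Indeed, the supremum of sums of (4.3), over cutoffs with disjoint supports and their vectors $a$, is $\frac12\mathcal C(z)$.

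For the first claim, insert (4.1) and (4.2) in $w_h(x)\ge w_h(x)-w_h(x+ta)$, $x\in\Sigma$.

For the second we may assume $\langle\mu_h,\chi\bar w\rangle=O(t^2)$. Since $|\nabla\bar w|^2\le C\bar w$ on $\operatorname{supp}\chi$, this gives $\langle\mu_h,\chi|\nabla\bar w|\rangle=O(t)$. Fix $s>0$ and choose $a_h\in h\mathbb L$ with $a_h=tsa+O(h)$. Put

$$v_h=-\Delta_hz_h,\qquad\varphi_h=I_h\big(\chi(z_h(\cdot+a_h)-z_h)\big).$$

Translation invariance and Lemma 4(a) show that $-\Delta_h\varphi_h=\Pi_h(\chi(v_h(\cdot+a_h)-v_h))+O(t)$ in $L^2$. Hence $\varphi_h\rightharpoonup0$ and

$$(\Delta_hz_h,\Delta_h\varphi_h)\le\tfrac12\int\chi\,(v_h(\cdot+a_h)^2-v_h^2)\,dx+O(t)=O(t).$$

Thus $F_h''(\hat y_h)(z_h,\varphi_h)\le o(1)$, and (3.2) gives $\langle\mu_h,\varphi_h\rangle\le\langle\bar\mu,\varphi_h\rangle+o(t)$. By complementarity,

$$0\le t^{-2}\langle\mu_h,\chi(w_h(\cdot+a_h)-w_h)\rangle\le\frac st\langle\mu_h,\chi\,a\cdot\nabla\bar w\rangle+s\int\chi\,a\cdot\nabla z\,d\bar\mu+Cs^2+o(1).$$

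Letting $h\to0$ and then $s\to0$, we find $\liminf t^{-1}\langle\mu_h,\chi\,a\cdot\nabla\bar w\rangle\ge-\int\chi\,a\cdot\nabla z\,d\bar\mu$. Finally, $\bar w(x-ta)\ge0$ implies

$$\bar w\ge t\,a\cdot\nabla\bar w-\tfrac{t^2}2a^\top D^2\bar w\,a-Ct^3.$$

Integrating against $\chi\mu_h$ gives the bound (4.3). □

**Theorem 1.** *Let Assumption 2 hold and let $0<\gamma<1$. There are $\beta,\rho>0$ such that, for small $h$,*

$$F_h(y)\ge F_h(\hat y_h)+\beta\|y-\hat y_h\|_h^2\quad\text{for all }y\in K_h\text{ with }h^\gamma\le\|y-\hat y_h\|_h\le\rho.\tag{4.4}$$

*If Assumption 4 also holds, none of these $y$ is a KKT point.*

*Proof.* Otherwise there is a sequence as in Lemma 5. If (4.4) fails, Taylor expansion, (3.2), and (4.1) give

$$F_h''(\hat y_h)z_h^2+2t^{-2}\langle\bar\mu,w_h\rangle\le o(1).$$

For KKT points, we apply $F_h'(y_h)-F_h'(\hat y_h)$ to $z_h$ and obtain

$$F_h''(\hat y_h)z_h^2+t^{-2}\big(\langle\bar\mu,w_h\rangle+\langle\mu_h,\bar w\rangle\big)=o(1).$$

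In both cases $\langle\bar\mu,w_h\rangle=O(t^2)$, so $z\in T$ by (4.1). Lemma 5 and (3.3) yield $Q(z)+\nu\limsup\|\Delta(\tilde z_h-z)\|^2\le0$. Hence $z=0$ and $\|z_h\|_h\to0$, although $\|z_h\|_h=1$. □

**Remark 1.** The proof of (4.4), with $Y,F,\bar y$ in place of $V_h,F_h,\hat y_h$, shows that Assumption 2 implies (2.3).

## 5 The Discrete Active Set

Theorem 1 says nothing at distances of order $h$ and below, which is where uniqueness is decided. To reach these distances we determine the fine structure of $\operatorname{supp}\mu_h$.

In this section Assumption 4 holds with $\Sigma\ne\emptyset$, and the $y_h$ are KKT points with $\|y_h-\hat y_h\|_h=O(h^{1-})$. We work in a small ball about a point of $\Sigma^\circ$. It lies in one coarse simplex and in a neighborhood as in Definition 1, and in it the Gauss map $N$ is a diffeomorphism onto its image. Let $\Sigma'$ be a compact part of $\Sigma$ in this ball.

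### 5.1 Scales, good points, and lattices

Define $\ell$ by $\ell^{n+1/2}=\operatorname{covol}(h\mathbb L)$, and put

$$\delta=\ell^{3/2},\qquad\varepsilon=h^{13/14},\qquad r_*=h^{1/2}.$$

Thus $\ell\sim h^{4/5}$ for $n=2$ and $\ell\sim h^{6/7}$ for $n=3$. For small $h$,

$$h\ll\varepsilon\ll\ell\ll r_*,\qquad r_*^2\le\ell,\qquad\varepsilon r_*^{-3/2}\le(\ell/r_*)^{1/4}.\tag{5.1}$$

Let $e=y_h-I_h\bar y$ and $q=U_h(y_h)-R_h\bar u$. Then $\|e\|+\|q\|=O(h^{1-})$, and $w_h=\bar w+e$ at the nodes. For $\varphi\in V_h$ supported in our ball, the state and adjoint equations together with Lemmas 3 and 4(c) give

$$(\nabla e,\nabla\varphi)=(q,\varphi)+O(h^{1-})\|\varphi\|_{L^1},\tag{5.2}$$

$$\nu(\nabla q,\nabla\varphi)=\langle\mu_h-\bar\mu,\varphi\rangle+(g,\varphi),\qquad|g|\le C(1+|q|).\tag{5.3}$$

By Lemma 4(c), both equations hold with the same remainders for the pair $(e-I_hP,\,q+\Delta P)$, for any $P\in\mathcal P_2$.

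We call $x\in\Sigma'$ *good* if there is an affine function $A$ with $|\nabla A|\le\varepsilon$ such that

$$\|e-A\|_{L^\infty(B_r(c))}+r^{2-n/2}\|q\|_{L^2(B_r(c))}\le\varepsilon r^{3/2}\tag{5.4}$$

whenever $|c-x|\le\ell|\ln h|$ and $\ell\le r\le r_*$.

**Lemma 6.** *All points of $\Sigma'$ outside a set of $\mathcal H$-measure $o(1)$ are good.*

*Proof.* Let $\chi$ be a fixed cutoff equal to one near $\Sigma'$, and let $\tilde e$ be the lift of $I_h(\chi e)$. By (5.2), Lemma 4(b), and (3.1), the measure

$$\pi=\big(|D^2\tilde e|^2+h^{-4}|I_h(\chi e)-I_h\tilde e|^2+q^2\big)dx$$

has mass $O(h^{2-})$. Put $\varepsilon'=h^{14/15}$ and fix a small $r_0$. By the Vitali covering lemma, all $x\in\Sigma'$ outside a set of measure $C\pi(\Omega)/\varepsilon'^2=o(1)$ satisfy $\pi(B_r(x))\le\varepsilon'^2r^{n-1}$ for all $r\le r_0$.

For such $x$, the Poincaré and Sobolev inequalities provide affine functions $A_r$ with $|\tilde e-A_r|\le C\varepsilon'r^{3/2}$ on $B_r(x)$. Summing over dyadic radii, we can replace them by one function $A$ with $|\nabla A|\le C\varepsilon'$. For $r\ge\ell$, an inverse estimate bounds $e-I_h\tilde e$ on $B_r(x)$ by

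$$C\varepsilon'h^{2-n/2}r^{(n-1)/2}\le C\varepsilon'r^{3/2}.$$

This is (5.4) for $c=x$, with $C\varepsilon'$ in place of $\varepsilon$. The other centers cost a power of $|\ln h|$, which is absorbed by $\varepsilon/\varepsilon'$. □

Choose rotations $O(x)$, continuous in $x\in\Sigma'$, with $O(x)N(x)=e_n$. The rescaled lattice

$$\Lambda_h(x)=\operatorname{diag}(\ell^{-1},\dots,\ell^{-1},\delta^{-1})\,O(x)\,h\mathbb L$$

has covolume one. We call a lattice *irrational* if neither it nor its dual contains a nonzero multiple of $e_n$. The next lemma is where the curvature of $\Sigma$ enters.

**Lemma 7.** *As $h\to0$, the images of $\mathcal H|_{\Sigma'}$ under $\Lambda_h$ are tight in the space of lattices of covolume one. Every weak limit is concentrated on irrational lattices.*

*Proof.* Let $k=\ell/h\to\infty$, so that $\delta/h\sim k^{1-n}$. Fix a cylinder $\{|p'|<a,\ |p_n|<b\}$.

If it contains a nonzero point of $\Lambda_h(x)$, there is $j\in\mathbb L\setminus\{0\}$ with $|j|\le2ak$ and $|j\cdot N(x)|\le Cbk^{1-n}$. Since $N$ is a diffeomorphism, these $x$ have measure at most

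$$\sum_{0<|j|\le2ak}Cbk^{1-n}|j|^{-1}\le Ca^{n-1}b.$$

If it contains a nonzero point of the dual lattice, there is $j\in\mathbb L^*\setminus\{0\}$ with $|j|\le Cbk^{n-1}$ and $|N(x)-j/|j||\le Ca/(k|j|)$. These $x$ have measure at most

$$\sum_{0<|j|\le Cbk^{n-1}}C\big(a/(k|j|)\big)^{n-1}\le Ca^{n-1}b.$$

By Mahler's criterion, the lattices without a nonzero point in a given open cylinder form a compact set. This proves tightness. Both events are open, so the bounds pass to weak limits. Now let $a\to0$ for each $b\in\mathbb N$. □

### 5.2 An estimate down to the scale $\ell$

For the rest of this section we fix a sequence $h\to0$ and good points $x_h\to x_0$ such that $\Lambda_h(x_h)$ converges to an irrational lattice $\Lambda$. We write $m,\kappa$ for the values at $x_0$, and put $\mathbb H=\{\xi_n=0\}$. A *center* is a point $c\in\Sigma$ with $|c-x_h|\le\ell|\ln h|$.

We use two elementary facts.

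**(F1)** There is $L_0$ such that for every $x\in B_{2r_*}(x_h)$ some node $\hat x$ satisfies $|\hat x-x|\le L_0\ell$ and $|\tau(\hat x)-\tau(x)|\le L_0\delta$.

Indeed, the covering radii of the $\Lambda_h(x_h)$ are bounded, $\nabla\tau=N(x_h)+O(r_*)$, and $r_*\ell\le\delta$.

**(F2)** There is $c_n>0$ with the following property. Let $P_0$ be a quadratic polynomial on $\mathbb H$ and $a>0$. Suppose every point of a disc of radius $L$ is within $c_nL$ of a point where $P_0\le a$, and of a point where $P_0\ge-a$. Then $|P_0|\le2a$ on the disc.

This holds because on the doubled disc $|\nabla P_0|$ is at most $C/L$ times the supremum of $|P_0|$ on the disc.

**Lemma 8.** *Let $c$ be a center and $\ell\le r\le r_*$. Use coordinates with origin $c$ and $e_n=N(c)$. Let $P\in\mathcal P_2$ satisfy $|\nabla P(0)|\le C\varepsilon$ and $|D^2P|\le C\varepsilon r^{-1/2}$. Then there are a quadratic polynomial $P_0(x')$ and an affine function $s(x')$, determined by $P$ and $c$, such that at the nodes in $B_r$*

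$$w_h=e-P+P_0+\tfrac12(\kappa+o(1))(\tau-s)^2+O(\varepsilon r^2).\tag{5.5}$$

*Moreover, $|s|\le C\varepsilon$ in $B_r$ and $|\nabla s|=o(\delta/\ell)$.*

*Proof.* In $B_r$ we have $\tau=x_n+O(r^2)$. Hence $P(x)=P(x',\tau)+O(\varepsilon r^2)$. Also $\bar w=\frac12\kappa(c)\tau^2+O(r\tau^2)$. Put $\kappa_*=\kappa(c)+\partial_n^2P$ and $s=-\partial_nP(x',0)/\kappa_*$. Completing the square gives

$$\tfrac12\kappa(c)\tau^2+P(x',\tau)=P_0(x')+\tfrac12\kappa_*(\tau-s)^2.$$

Finally, $r\tau^2\le2r(\tau-s)^2+C\varepsilon r^2$, and $\varepsilon\ell^{-1/2}=o(\delta/\ell)$. □

For a number $\vartheta\in(0,\frac14)$ to be fixed below, define

$$X(c,r)=\min_{P\in\mathcal P_2}\Big(r^{-3}\|e-I_hP\|_{L^\infty(B_r(c))}+\vartheta^{n+2}r^{-1-n/2}\|q+\Delta P\|_{L^2(B_r(c))}\Big).$$

By (5.4), $X(c,r)\le\varepsilon r^{-3/2}$. Hence a minimizer satisfies $|P-A|\le C\varepsilon r^{3/2}$ on $B_r(c)$, and Lemma 8 applies to it.

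**Lemma 9.** *For suitable $\vartheta$ and small $h$, we have $X(c,r)\le C(\ell/r)^{1/4}$ for all centers $c$ and all $\ell\le r\le r_*$.*

*Proof.* By (5.1), the bound holds with $C=1$ at $r=r_*$. It therefore suffices to prove, for all sufficiently small $h$ and $\lambda:=\ell/r$, that

$$X(c,r)\le\lambda^{1/4}\quad\Longrightarrow\quad X(c,\vartheta r)\le\vartheta^{-1/4}\lambda^{1/4}.\tag{5.6}$$

Suppose that (5.6) fails along a subsequence with $\lambda\to0$. The quantities $r$, $h/r$, and $\varepsilon/r$ are all at most $\lambda$. Constants named $C_0$ will depend neither on $\vartheta$ nor on the subsequence.

*Step 1: rescaling.* Let $P$ be a minimizer, take $P_0$ and $s$ from Lemma 8, and put $\hat P=P-P_0$. On $B_1$ define

$$f(\xi)=\frac{(e-I_h\hat P)(r\xi)}{r^3\lambda^{1/4}},\qquad k(\xi)=\frac{(q+\Delta\hat P)(r\xi)}{r\lambda^{1/4}}.$$

Let $\mu_h^r=r^{1-n}\mu_h(r\,\cdot)$ and $\bar\mu^r=r^{1-n}\bar\mu(r\,\cdot)$. On the dilated mesh, (5.2) and (5.3) become

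$$\begin{aligned}(\nabla f,\nabla\varphi)&=(k,\varphi)+o(1)\|\varphi\|,\\ \nu(\nabla k,\nabla\varphi)&=\lambda^{-1/4}\langle\mu_h^r-\bar\mu^r,\varphi\rangle+o(1)\|\varphi\|.\end{aligned}\tag{5.7}$$

Up to an additive constant, $k$ is bounded in $L^2(B_1)$. For $\varphi\in C_c^\infty(B_1)$ we test with $I_h\varphi$ and use Lemma 4(c) to get

$$\lambda^{-1/4}\langle\mu_h^r-\bar\mu^r,\varphi\rangle=-\nu(k,\Delta\varphi)+o(1).\tag{5.8}$$

So $\mu_h^r$ converges locally to $m\mathcal H|_{\mathbb H}$. In particular, active nodes accumulate at every point of $\mathbb H\cap B_1$.

*Step 2: the constraint.* By (5.5), $f\le C\lambda^{3/4}$ at active nodes. For $x\in\Sigma\cap B_{3r/4}$, apply (F1) to $x+s(x')N(x)$. This gives a node within $2L_0\ell$ of $x$ at which $|\tau-s|\le C\delta$. At that node $f\ge-C\lambda^{3/4}$, because $w_h\ge0$ and $\delta^2/r^3=\lambda^3$.

At the nodes, $f$ differs from $P_0(r\xi')/(r^3\lambda^{1/4})$ by at most one. So (F2) bounds this polynomial, and

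$$\|f\|_{L^\infty(B_1)}\le C_0,\qquad\|k\|_{L^2(B_1)}\le C_0\vartheta^{-n-2}.$$

Now (5.5) gives $(\tau-s)^2\le Cr^3$ at active nodes. Hence, in $B_1$, both $\mu_h^r$ and $\bar\mu^r$ are supported within $C\lambda^{1/2}$ of $\mathbb H$.

*Step 3: the limit.* By Lemma 4(b) and (3.1), on $B_{3/4}$ the function $f$ differs from an $H^2$-bounded function by $O(\lambda^{1/2})$, both uniformly and in $H^1$. Since $H^2\subset C^{0,1/2}$, Step 2 implies

$$f\ge-C\lambda^{1/2}\quad\text{on }\operatorname{supp}\bar\mu^r\cap B_{2/3}.$$

Along a subsequence, $f\to f_\infty\in H^2(B_{2/3})$ uniformly and in $H^1$, and $k\rightharpoonup-\Delta f_\infty$. The two one-sided bounds give $f_\infty=0$ on $\mathbb H$.

If $\varphi\in C_c^\infty(B_{2/3})$ vanishes on $\mathbb H$, the left side of (5.8) is $O(\lambda^{1/4})$. Thus $(\Delta f_\infty,\Delta\varphi)=0$. It follows that the part of $f_\infty$ which is odd in $\xi_n$ is biharmonic in the ball. The even part is biharmonic in each half ball, and both its value and its normal derivative vanish on $\mathbb H$.

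By interior and boundary estimates [1], the $C^3$-norms on the two halves of $B_{1/2}$ are bounded by a multiple of $\|f_\infty\|_\infty$. The two second order Taylor polynomials at the origin agree, since the even part contributes only a multiple of $\xi_n^2$. So there is $P_\infty\in\mathcal P_2$ with

$$|f_\infty-P_\infty|\le C_0|\xi|^3\ \text{ in }B_{1/2},\qquad\|f_\infty\|_{H^1(B_{1/2})}+|\Delta P_\infty|\le C_0.$$

*Step 4: the bound for $k$.* Take $0\le\chi\in C_c^\infty(B_{1/2})$ with $\chi=1$ on $B_{1/4}$. The one-sided bounds for $f$ and (5.7) give $(\nabla k,\nabla I_h(\chi f))\le o(1)$. By Lemma 4(a) and the first equation in (5.7),

$$\int\chi k^2\le C_0\|f\|_{H^1(B_{1/2})}\|k\|_{L^2(B_1)}+o(1)\le C_0\vartheta^{-n-2}+o(1).$$

With the competitor $\hat P+r^3\lambda^{1/4}P_\infty(\cdot/r)$ we obtain

$$\lambda^{-1/4}X(c,\vartheta r)\le\vartheta^{-3}\|f-I_hP_\infty\|_{L^\infty(B_\vartheta)}+\vartheta^{1+n/2}\|k+\Delta P_\infty\|_{L^2(B_\vartheta)}\le C_0+o(1).$$

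This is a contradiction if $\vartheta^{-1/4}>C_0$. □

### 5.3 The limit problem

We identify $p'$ with $(p',0)\in\mathbb H$. For $\omega\in\mathbb R^n$, we seek a *bounded* function $E\in H^2_{\rm loc}(\mathbb R^n)$ and masses $m_p\ge0$, $p\in\Lambda+\omega$, such that

$$\begin{gathered}\nu\Delta^2E=\sum_pm_p\delta_{p'}-m\,\mathcal H|_{\mathbb H},\\ E(p')+\tfrac\kappa2p_n^2\ge0,\qquad m_p\big(E(p')+\tfrac\kappa2p_n^2\big)=0.\end{gathered}\tag{5.9}$$

Here $\delta_{p'}$ is the Dirac measure at $p'$.

Use coordinates with origin $x_h$, rotated by $O(x_h)$. Let $P$ be a minimizer for $X(x_h,\ell)$, with $P_0$ and $s$ as in Lemma 8. Give the node $x$ the label $(x'/\ell,(x_n-s(0))/\delta)$. The labels form a set $\Lambda_h(x_h)+\omega_h$, and along a subsequence we may assume $\omega_h\to\omega$. Each $p\in\Lambda+\omega$ is then the limit of the labels of nodes $x_h^p$, and $x_h^p/\ell\to p'$.

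**Lemma 10.** *Along a subsequence, $\ell^{1-n}\mu_h(\{x_h^p\})\to m_p$ for all $p\in\Lambda+\omega$, where the $m_p$ are the masses of a solution of (5.9). There is $L_1$ such that every point of $\mathbb H$ lies within $L_1$ of some $p'$ with $m_p>0$.*

*Proof.* Test (5.3) with a fixed bump rescaled to $B_{L\ell}(c)$, as in (5.8). By Lemma 9, its integrals against $\mu_h$ and $\bar\mu$ differ by at most $(CL^{-1/4}+o(1))(L\ell)^{n-1}$. Hence there is $L_1$ such that $\mu_h(B_{L_1\ell}(c))\ge\ell^{n-1}$ for all centers $c$ and small $h$.

Put $E_h(\xi)=\ell^{-3}(e-I_h(P-P_0))(\ell\xi)$. Lemma 9 and dyadic summation give $|e-I_hP|\le C\ell^3L^{11/4}$ on $B_{L\ell}$. They also bound $\ell^{-1}(q+\Delta P)(\ell\,\cdot)$ in $L^2_{\rm loc}$. As in Step 2 above, (5.5), (F1), and (F2), now on a large fixed disc, show that $\ell^{-3}P_0(\ell\,\cdot)$ is bounded.

By Lemma 4(b), a subsequence of $E_h$ converges locally uniformly to some $E\in H^2_{\rm loc}$, with $|E|\le C(1+|\xi|)^{11/4}$. At a node $x\in B_{L\ell}$ with label $p$, formula (5.5) reads

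$$\ell^{-3}w_h(x)=E_h(x/\ell)+\tfrac12(\kappa+o(1))(p_n+o(1))^2+o(1).$$

So the active nodes in $B_{L\ell}$ have bounded labels. Passing to the limit here and in (5.2), (5.3) gives all assertions except the boundedness of $E$.

By Lemma 9, $E$ is within $CL^{11/4}$ of a quadratic polynomial on every ball $B_L(\xi)$ with $\xi\in\mathbb H$ and $L\ge1$. The constant does not depend on $\xi$. Moreover, $E\le0$ at the $p'$ with $m_p>0$, and $E\ge-C$ on a relatively dense set of points $p'$. Hence (F2) shows that $E$ is bounded on $\mathbb H$.

The odd part of $E$ is entire biharmonic with subcubic growth, so it is a quadratic polynomial. Compare the even part with the biharmonic Poisson integral

$$\tilde E(\xi)=c\int_{\mathbb H}|\xi_n|^3\,|\xi-\zeta|^{-n-2}E(\zeta)\,d\zeta,$$

which is bounded because the kernel has mass one. After tangential mollification, their difference is biharmonic in the upper half space, with zero value and normal derivative on $\mathbb H$. Its third derivatives on $B_L$ are $O(L^{11/4-3})$ by [1], so it is a multiple of $\xi_n^2$.

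Removing the mollification, we see that $E-\tilde E$ is a quadratic polynomial vanishing on $\mathbb H$. We may therefore replace $E$ by $\tilde E$. □

Let $W_L=(-L/2,L/2)^n$. Below, $\chi\in C_c^\infty(W_1)$ satisfies $0\le\chi\le1$, and $\chi_L=\chi(\cdot/L)$. The dual of $\Lambda$ contains no nonzero multiple of $e_n$. Therefore $\Lambda+\mathbb H$ is dense in $\mathbb R^n$, and

$$\lim_{L\to\infty}L^{1-n}\sum_{p\in\Lambda+\omega}\chi_L(p')\psi(p_n)=\int_{\mathbb H}\chi\int_{\mathbb R}\psi\qquad(\psi\in C_c(\mathbb R)).\tag{5.10}$$

For smooth $\psi$ this follows from Poisson summation, and in general by approximation.

**Lemma 11.** *There is a compactly supported function $0\le M\in H^1(\mathbb R)$ with $\int M=m$ and $m_p=M(p_n)$. For $0<\eta\le1$ put $M_\eta=(M(\cdot+\eta)-M)/\eta$. Then there is $\Psi\in H^2_{\rm loc}(\mathbb R^n)$ with*

$$\nu\Delta^2\Psi=\sum_pM_\eta(p_n)\delta_{p'},\qquad\|D^2\Psi\|_{L^2(B_1(\xi))}\le\frac{C_\eta}{1+\xi_n^2},\tag{5.11}$$

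$$\limsup_{L\to\infty}\nu L^{1-n}\int\chi_L^2|D^2\Psi|^2\le\kappa m.\tag{5.12}$$

*Proof. Bounds.* For any solution of (5.9), $m_p=0$ when $|p_n|>b:=(2\|E\|_\infty/\kappa)^{1/2}$. Since $\Lambda$ contains no nonzero multiple of $e_n$, the points $p'$ with $|p_n|\le b+1$ are uniformly separated. Testing with bumps bounds the masses.

Elliptic regularity then bounds $E$ in $H^2$ on unit balls, and gives $|D^2E|\le C\xi_n^{-2}$ off $\mathbb H$. These bounds depend on the solution only through $\|E\|_\infty$. Testing with $\chi_L$ gives

$$L^{1-n}\sum_p\chi_L(p')m_p\to m\int_{\mathbb H}\chi.\tag{5.13}$$

*Uniqueness.* Let $\Phi$ be the difference of two solutions for the same $\omega$. By complementarity, $\int D^2\Phi:D^2(\chi_L^4\Phi)\le0$. The Caccioppoli inequality gives

$$\int_{W_{L/2}}|D^2\Phi|^2\le CL^{n-4}\|\Phi\|^2_\infty\to0.$$

So $\Phi$ is constant and the masses agree. Some mass is positive by (5.13), which forces $\Phi=0$.

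*The function $M$.* Horizontal translates of the solution from Lemma 10 solve (5.9) for a dense set of $\omega$. By compactness there is a solution $E^\omega$ for every $\omega$, with a common bound. By uniqueness, the solution and its masses depend continuously on $\omega$.

Let $M(t)$ be the mass at $te_n$ for $\omega=te_n$. Then $M\in C_c(\mathbb R)$. Translating by $-p'$ and using uniqueness, we get $m_p=M(p_n)$ for all $\omega$ and $p$. From (5.10) and (5.13), $\int M=m$. In particular,

$$\int M_\eta\,dt=0,\qquad\int tM_\eta\,dt=-m.\tag{5.14}$$

*The function $\Psi$.* The bounded function $\Psi=(E^{\omega+\eta e_n}-E^\omega)/\eta$ satisfies (5.11). The complementarity conditions of the two solutions imply

$$M_\eta(p_n)\big(\Psi(p')+\kappa(p_n+\eta/2)\big)\le0.$$

Testing (5.11) with $\chi_L^2\Psi$ therefore gives

$$\nu\int\chi_L^2|D^2\Psi|^2\le-\kappa\sum_p\chi_L^2(p')M_\eta(p_n)(p_n+\eta/2)+O(L^{n-2}).$$

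Now (5.10) and (5.14) yield (5.12).

Finally, test (5.11) with disjoint bumps at the points $p'$. This bounds $M_\eta(p_n)^2$ by a constant, independent of $\eta$, times the integral of $|D^2\Psi|^2$ over the support of the bump. By (5.10) and (5.12), $\|M_\eta\|_{L^2(\mathbb R)}$ is bounded uniformly in $\eta$. Hence $M\in H^1(\mathbb R)$. □

**Lemma 12.** *Let $\theta\in\mathbb R$. For large $L\in\mathbb N$, let $Z_L\in H^2(W_L)$ satisfy $Z_L(p')=-\theta p_n$ whenever $m_p>0$ and $p'\in W_L$. Then*

$$\liminf_{L\to\infty}\nu L^{1-n}\int_{W_L}|D^2Z_L|^2\ge\frac{m\theta^2}\kappa.$$

*Proof.* Pass to a subsequence along which the left side tends to a finite limit $a$, and write $Z=Z_L$. On a ball $B\subset W_L$ of large fixed radius centered on $\mathbb H$, the function $Z$ is within $C\|D^2Z\|_{L^2(B)}$ of an affine function. By Lemma 10 and (F2),

$$\sup_{B\cap\mathbb H}|Z|\le C\big(|\theta|+\|D^2Z\|_{L^2(B)}\big).$$

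Summing over such balls, we get for large $L$

$$\sum_{|p_n|\le b+1}\chi_L(p')|Z(p')+\theta p_n|^2+\int_{\mathbb H\cap W_{L/2}}Z^2\le CL^{n-1}.\tag{5.15}$$

We may subtract a multiple of $\xi_n$ from $Z$ so that $\partial_nZ$ has mean zero. Then the Poincaré and trace inequalities and (5.15) bound the $L^2$-norm of $|Z|+L|\nabla Z|$ on every horizontal section of $W_L$ by $CL^{(n+2)/2}$. So $D^2(\chi_LZ)-\chi_LD^2Z$ has $L^2$-norm $O(L^{(n-2)/2})$ on each horizontal slab of height one. By the decay in (5.11), its product with $D^2\Psi$ has integral $O(L^{n-3/2})$.

Testing (5.11) with $\chi_LZ$ and using (5.12), we obtain

$$\limsup_{L\to\infty}L^{1-n}\Big|\sum_p\chi_L(p')M_\eta(p_n)Z(p')\Big|\le\sqrt{\kappa ma}.$$

Write $Z(p')=-\theta p_n+(Z(p')+\theta p_n)$. By (5.10) and (5.14), the first part contributes $\theta m\int_{\mathbb H}\chi$. The second part vanishes unless $M(p_n)=0$. At such points,

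$$0\le M_\eta(p_n)\le M_\eta^*(p_n),\qquad M_\eta^*:=\frac{M(\cdot+\eta)-2M+M(\cdot-\eta)}\eta.$$

By the Cauchy–Schwarz inequality, (5.10), and (5.15), the second part contributes at most $C\|M_\eta^*\|_{L^2(\mathbb R)}$, with $C$ independent of $\eta$. Since $M\in H^1(\mathbb R)$, this tends to zero with $\eta$.

Hence $|\theta|m\int_{\mathbb H}\chi\le\sqrt{\kappa ma}$. Letting $\chi$ increase to one proves the lemma. □

## 6 Second Order Sufficient Conditions for $(\mathbb P_h)$

We can now show that the discrete Hessians contain the curvature term.

**Theorem 2.** *Let Assumption 4 hold, and let $y_h$ be KKT points of $(\mathbb P_h)$ with $\|y_h-\hat y_h\|_h=O(h^{1-})$. Suppose that $z_h\in V_h$ vanishes on $\operatorname{supp}\mu_h$ and that $z_h\rightharpoonup z$. Then $z\in T$ and*

$$\liminf_{h\to0}F_h''(y_h)z_h^2\ \ge\ F''(\bar y)z^2+\int_\Sigma\frac{|\nabla z|^2}{\Delta(\bar y-y_c)}\,d\bar\mu.$$

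*Proof.* We have $\langle\bar\mu,|z|\rangle=\lim\langle\mu_h,|z_h|\rangle=0$. So $z\in T$, and $|\nabla z|=|\partial_Nz|$ on $\Sigma$.

Let $\Sigma'$ be as in Section 5, and let $\mathcal N_h$ be its $r_*$-neighborhood. Finite disjoint unions of such pieces exhaust $\Sigma$ in measure, and $\int_{\mathcal N_h}|D^2z|^2\to0$. By (3.3) and $\|D^2\cdot\|\le\|\Delta\cdot\|$, it suffices to prove

$$a_*:=\liminf\nu\int_{\mathcal N_h}|D^2\tilde z_h|^2\ge\int_{\Sigma'}\frac{m(\partial_Nz)^2}\kappa\,d\mathcal H.\tag{6.1}$$

We pass to a subsequence that attains the lower limit.

*Step 1: local quantities.* For $x\in\Sigma'$ and $L\in\mathbb N$ put

$$a_{h,L}(x)=\nu(L\ell)^{1-n}\int_{x+\ell O(x)^\top W_L}|D^2\tilde z_h|^2,\qquad\theta_h(x)=\frac{N(x)}{|B_\ell|}\cdot\int_{B_\ell(x)}\nabla\tilde z_h.$$

By Fubini's theorem and the continuity of $O$, we have $\limsup_h\int_{\Sigma'}a_{h,L}\,d\mathcal H\le a_*$ for each $L$. The local averages of $\nabla\tilde z_h$ converge to $\nabla z$ weakly in $H^1_{\rm loc}$. Hence $\theta_h\to\partial_Nz$ in $L^2(\Sigma')$.

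By (3.1), the sum of $|z_h-\tilde z_h|^2$ over all nodes is $O(h^{4-n})$. Consider the points of $\Sigma'$ that lie within $\ell|\ln h|$ of a node where $|z_h-\tilde z_h|>\delta/|\ln h|$. Their measure is at most $C(h/\ell)^{4-n}|\ln h|^{n+1}\to0$. Remove these points and the exceptional set of Lemma 6, and call the remainder $\Sigma_h'$.

*Step 2: a limit measure.* Let $\pi_h$ be the image of $\mathcal H|_{\Sigma_h'}$ under

$$x\mapsto\big(x,\ \Lambda_h(x),\ \theta_h(x),\ (a_{h,L}(x))_{L\in\mathbb N}\big).$$

The last entry is taken in the compact space $[0,\infty]^{\mathbb N}$. By Lemma 7, a subsequence converges weakly to a measure $\pi$ with first marginal $\mathcal H|_{\Sigma'}$. We have $\int a_L\,d\pi\le a_*$.

For $\pi$-almost every $(x_0,\Lambda,\theta,(a_L))$, the lattice is irrational, $\theta=\partial_Nz(x_0)$, and all $a_L$ are finite. By Fatou's lemma, (6.1) follows if every such point of $\operatorname{supp}\pi$ satisfies

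$$\liminf_{L\to\infty}a_L\ge m(x_0)\theta^2/\kappa(x_0).\tag{6.2}$$

*Step 3: proof of (6.2).* A point of $\operatorname{supp}\pi$ is a limit of images of points $x_h\in\Sigma_h'$. So Sections 5.2 and 5.3 apply, and we use their coordinates.

Let $A_h$ be the affine function with the same mean value and mean gradient as $\tilde z_h$ on $B_\ell$. Put $Z_h(\xi)=\delta^{-1}(\tilde z_h-A_h)(\ell\xi)$. Since $\delta^2=\ell^3$,

$$\nu L^{1-n}\int_{W_L}|D^2Z_h|^2=a_{h,L}(x_h)\to a_L.$$

For fixed large $L$, the $Z_h$ are therefore bounded in $H^2(W_L)$.

Let $m_p>0$ and $p'\in W_L$. Then $x_h^p\in\operatorname{supp}\mu_h$ for small $h$. Denote the label of this node by $p_h$, and put $\alpha_h(\xi')=A_h(\ell\xi',s(0))/\delta$. We get

$$0=\delta^{-1}z_h(x_h^p)=Z_h(x_h^p/\ell)+\alpha_h(p_h')+\theta_h(x_h)\,p_{h,n}+o(1).$$

By Lemma 10, these $p'$ include $n$ affinely independent points of $\mathbb H$. So the affine functions $\alpha_h$ are bounded. A weak limit $Z_L$ of $Z_h+\alpha_h$ satisfies the hypothesis of Lemma 12, and $\nu L^{1-n}\int_{W_L}|D^2Z_L|^2\le a_L$. This proves (6.2). □

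Our main result follows.

**Theorem 3.** *Let Assumptions 2 and 4 hold. There are constants $\rho,\alpha,\beta>0$, independent of $h$, such that the following holds for all sufficiently small $h$.*

*(a) Problem $(\mathbb P_h)$ has exactly one KKT point $(\bar y_h,\bar u_h)$ with $\|\bar u_h-\bar u\|\le\rho$. It satisfies $\|\bar u_h-\bar u\|=O(h^{1-})$.*

*(b) With its multiplier $\bar\mu_h$, we have $\mathcal L_h''(\bar u_h,\bar\mu_h)v^2\ge\alpha\|v\|^2$ for every $v\in V_h$ whose linearized discrete state vanishes on $\operatorname{supp}\bar\mu_h$.*

*(c) Every feasible pair $(y_h,u_h)$ of $(\mathbb P_h)$ with $\|u_h-\bar u\|\le\rho$ satisfies*

$$J(y_h,u_h)\ge J(\bar y_h,\bar u_h)+\beta\|u_h-\bar u_h\|^2.$$

*Proof.* Since $U_h$ is uniformly bi-Lipschitz, we may work with $\|\cdot\|_h$-balls about $\hat y_h$. Take $\rho$ from Theorem 1 with $\gamma=1/2$. Applying that theorem for all $\gamma$ shows that the KKT points in the $\rho$-ball lie within $O(h^{1-})$ of $\hat y_h$.

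*Second order condition.* All these KKT points satisfy (b) with a common constant. Otherwise there are directions $z_h\rightharpoonup z$ as in Theorem 2 with $\|z_h\|_h=1$ and $F_h''(y_h)z_h^2\le o(1)$. Then $Q(z)\le0$, so $z=0$. But then (3.3) gives $F_h''(y_h)z_h^2\to\nu$.

Hence each of these KKT points $y$ is a strict local minimizer. It is also isolated among KKT points. Indeed, for fixed $h$ let $y'$ be a KKT point sufficiently close to $y$. Then $y'-y$ vanishes on the supports of both multipliers. So $(F_h'(y')-F_h'(y))(y'-y)=0$, and (b) forces $y'=y$.

*Uniqueness.* The convex set $C_h=\{y\in K_h:\|y-\hat y_h\|_h\le h^{1/2}\}$ contains all the KKT points in question. It is nonempty, since it contains $\hat y_h+hR_h\zeta$ if $\zeta\in C_c^\infty(\Omega)$ equals one near the contact set. On $C_h$ we have $F_h\le F_h(\hat y_h)+Ch^{1/2}$.

Run the projected gradient method on $K_h$, with a small fixed step size, from any point of $C_h$. The iteration map is continuous. It decreases $F_h$ by at least a fixed multiple of the squared step length. By (4.4), the iterates stay in the $\rho/2$-ball. Their cluster points are KKT points, and as these are isolated, the iterates converge.

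An isolated KKT point that is a strict local minimizer has a relatively open basin of attraction. The basins partition the connected set $C_h$, so there is exactly one KKT point $\bar y_h$. This proves (a) and (b). By (4.4), a minimizer of $F_h$ over the feasible part of the $\rho$-ball is interior to the ball. Hence it equals $\bar y_h$.

*Growth.* The form $\mathcal C$ is weakly lower semicontinuous. So the argument at the end of the proof of Theorem 1 shows that $Q$ is coercive on $T$. Choose $\sigma>0$ with $Q(z)>\sigma\|z\|^2$ on $T\setminus\{0\}$, and consider

$$F-\tfrac\sigma2\|\cdot-\bar y\|^2,\qquad F_h-\tfrac\sigma2\|\cdot-\bar y_h\|^2.$$

Both Hessians change by $-\sigma\|z\|^2$, and $g$ in (5.3) changes by a bounded function. The second remainder in (3.2) becomes $O(h^{1-})\|z\|_h$, which is all that has been used so far. Hence the preceding arguments apply to these functionals.

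Since $\bar y_h$ is a KKT point of the second functional, it is its minimizer over the feasible part of a fixed ball. There,

$$F_h(y)-F_h(\bar y_h)\ge\tfrac\sigma2\|y-\bar y_h\|^2.$$

On the other hand, $F_h''(y)z^2\ge\frac\nu4\|z\|_h^2-C\|z\|^2$ on bounded sets, and $F_h'(\bar y_h)(y-\bar y_h)\ge0$. Therefore

$$F_h(y)-F_h(\bar y_h)\ge\tfrac\nu8\|y-\bar y_h\|_h^2-C\|y-\bar y_h\|^2.$$

A convex combination of the two inequalities gives (c), after decreasing $\rho$. □

**Remark 2.** The choice $\Sigma=\emptyset$ is always allowed. So (a)–(c) hold on all quasi-uniform meshes, for any contact set, if $\mathcal L''$ alone is positive on the directions with $z\in T\setminus\{0\}$.

**Theorem 4.** *Let Assumptions 3 and 4 hold. The following are equivalent:*

1. *the quadratic growth condition (2.3);*
2. *the second order condition of Assumption 2;*
3. *statements (a)–(c) of Theorem 3.*

*Proof.* Lemma 2 and Theorem 3 give $1\Rightarrow2\Rightarrow3$. For $3\Rightarrow1$, let $y\in Y$ be feasible with $\|U(y)-\bar u\|<\rho$. Let $\zeta\in C_c^\infty(\Omega)$ equal one near the contact set of $y$. Then $R_h(y+s_h\zeta)\in K_h$ if $s_h\downarrow0$ slowly enough, and the associated controls converge to $U(y)$. Passing to the limit in (c) gives (2.3). □

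Consider now the SQP method. Given $(y^k,u^k)\in V_h\times V_h$, put $U^k(y)=U_h(y^k)+U_h'(y^k)(y-y^k)$. Let $y^{k+1}$ be any minimizer of

$$\Phi_k(y)=J(y,U^k(y))+\tfrac\nu2\big(u^k,d_{yy}(y^k)(y-y^k)^2\big)$$

over $\{y\in K_h:\|y-y^k\|_h\le r\}$, and set $u^{k+1}=U^k(y^{k+1})$. Write $e_k=\|y^k-\bar y_h\|_h+\|u^k-\bar u_h\|$.

**Corollary 1.** *Under Assumptions 2 and 4 there are $r,C>0$, independent of small $h$, such that $e_k\le r$ implies $e_{k+1}\le Ce_k^2$.*

*Proof.* By Taylor expansion, $\Phi_k'(y)-F_h'(y)$ has norm at most $C(e_k^2+\|y-\bar y_h\|_h^2)$. Put $t=\|y^{k+1}-\bar y_h\|_h\le2r$. From $\Phi_k(y^{k+1})\le\Phi_k(\bar y_h)$ and (c) we get $t^2\le C(e_k^2+t^2)t$. For small $r$ this gives $t\le Ce_k^2$. The bound for $u^{k+1}$ follows by Taylor expansion of $U_h$. □

## 7 Examples

We show that the curvature term can be essential in Theorem 3, and that the word "curved" cannot be dropped.

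Let $\Omega=(-1,1)^2$, $\nu=1$, and $y_c=-1$. Split the square into two triangles and refine uniformly. In this section $h$ is the grid spacing.

**Theorem 5.** *Let $S$ be the circle $\{|x|=\frac14\}$ or the segment $[-\frac14,\frac14]\times\{0\}$. There are data $d,y_d$ as in Assumption 1, and a local solution $\bar y$ with contact set $S$, such that Assumptions 2 and 3 hold while $F''(\bar y)z_*^2<0$ for some $z_*\in T$.*

*For the circle, statements (a)–(c) of Theorem 3 hold. For the segment, $(\mathbb P_h)$ has, for every sufficiently small $h$, two distinct local solutions within $O(h^{1-})$ of $\bar u$.*

*Proof. The state.* For the circle, let $\bar w=\tau^2+|\tau|^3$ near $S$. For the segment, let

$$\bar w=x_2^2+a(x_1)|x_2|^3+b(x_1)\quad\text{near }S.$$

Here $a,b\ge0$ are smooth, $a>0$ exactly on $(-\frac14,\frac14)$, and $b=0$ exactly on $[-\frac14,\frac14]$. Extend $\bar w$ so that it is smooth and positive off $S$ and equals one near $\Gamma$. Put $\bar y=\bar w-1$.

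Then $\Delta^2\bar y-\bar\mu\in L^\infty(\Omega)$, where $\bar\mu=12\,\mathcal H|_S$ or $\bar\mu=12a\,\mathcal H|_S$, respectively. In both cases $\kappa=2$.

*The data.* Let $B(z)=\|z\|^2+\|z-\Delta z\|^2$. In the Hilbert space $(T,B)$, the Riesz representatives of the point evaluations in $\Omega\setminus S$ have dense span. The form $\mathcal C$ is continuous, nonnegative, and not identically zero on $T$. So it is positive on the representative of some point $x_*$. Consequently,

$$c_0:=\min_{z\in T,\ z(x_*)=1}B(z)\ <\ c_1:=\min_{z\in T,\ z(x_*)=1}\big(B(z)+\mathcal C(z)\big).$$

Fix $c_*\in(c_0,c_1)$, and choose $d_0\in C_c^\infty(\Omega)$ such that $\bar u=-\Delta\bar y+\bar y+d_0$ is nonzero at $x_*$. Let $\varrho$ be a mollifier concentrated near $x_*$, and set

$$d(x,y)=y+d_0(x)-c_*\frac{\varrho(x)}{\bar u(x)}\,\frac{1-\cos\big(k(y-\bar y(x))\big)}{k^2},\qquad y_d=\bar y+\bar u-\Delta\bar u-\bar\mu.$$

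For large $k$, Assumption 1 holds. The point $\bar y$ is a KKT point satisfying Assumption 3, and

$$F''(\bar y)z^2=B(z)-c_*\int\varrho z^2.$$

As $\varrho$ concentrates, $\int\varrho z^2\to z(x_*)^2$ uniformly on bounded subsets of $Y$. So we can arrange that $Q$ is coercive on $T$, that $F''(\bar y)$ is coercive on $\{z\in Y:z(x_*)=0\}$, and that $F''(\bar y)z_*^2<0$ for some $z_*\in T$. By density we take $z_*\in T_0$ (see the proof of Lemma 2) with $z_*(x_*)=1$.

For the circle, Theorem 3 now applies.

*The segment.* For small $h$, the set $S$ is a union of edges. The functional $v\mapsto(\nabla(v-I_hv),\nabla\varphi_x)$ vanishes on cubic polynomials, by Lemma 4(c) and the point symmetry of the patches. For $v=\bar y$ it is thus $O(h^3)$ at nodes with $x_2=0$, and $O(h^4)$ at the others. This gives $\|I_h\bar y-\hat y_h\|_h=O(h^{3/2})$. By (3.2),

$$F_h'(I_h\bar y)z=\langle\bar\mu,z\rangle+o(h)\|z\|_h.\tag{7.1}$$

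Let $y\in K_h$ lie in a small fixed ball about $\hat y_h$, and suppose that $z=y-I_h\bar y$ vanishes at $x_*$. Then $\langle\bar\mu,z\rangle\ge0$. By (3.3), $F_h''$ is uniformly coercive on such directions throughout the ball. Hence

$$F_h(y)-F_h(I_h\bar y)\ge c\|z\|_h^2-o(h)\|z\|_h\ge-o(h^2).\tag{7.2}$$

Now put $y^\pm=I_h(\bar y\pm shz_*)$ with a small fixed $s>0$. At the nodes near $S$ we have $\bar w\ge x_2^2\ge h|x_2|$ and $|z_*|\le C|x_2|$. Therefore $y^\pm\in K_h$ for small $h$.

Moreover, $\Delta_hI_hz_*\to\Delta z_*$ in $L^2$. Indeed, $\Delta_hI_h$ is uniformly bounded on $Y$, and convergence for smooth functions follows as in Lemma 4(c). Since $I_hz_*=0$ on $S$, formulas (7.1) and (3.3) give

$$F_h(y^\pm)\le F_h(I_h\bar y)-ch^2.\tag{7.3}$$

Minimize $F_h$ over the feasible part of each of the two half balls $\{\pm(y-I_h\bar y)(x_*)\ge0\}$. By (7.2) and (7.3), neither minimizer lies on the dividing hyperplane. Since $F_h(I_h\bar y)\le F_h(\hat y_h)+O(h^{2-})$, estimate (4.4) places both within $O(h^{1-})$ of $\hat y_h$. They are therefore two distinct local solutions of $(\mathbb P_h)$. □

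**Remark 3.** Theorem 2 is a lower bound, and we do not claim that the discrete reduced Hessians converge. Our proofs use compactness and give no explicit threshold for $h$.
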